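\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\es}{\eta^*}
\newcommand{\eh}{\hat{\eta}^*}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A fixed-point proof of the error bounds for Bayesian optimal experimental design with derivative-informed neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error made in Bayesian optimal experimental design when the forward map is replaced by a neural operator with a reduced input dimension. Go and Chen bounded the resulting errors in the maximum a posteriori (MAP) point, the Hessian eigenvalues, and three optimality criteria by a combination of the surrogate's value error, its Jacobian error, and a projection error. We give a shorter proof of these bounds. The two MAP points are fixed points of two maps, and a single estimate for the difference of these maps controls the distance between the points. The dimension reduction enters only through a factor of norm at most one. Consequently the projection error disappears from every bound, and the assumption on it can be dropped.
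\end{abstract}

\maketitle

\section{Introduction}

The parameters of a computational model often have to be inferred from a few expensive measurements. Bayesian optimal experimental design (OED) chooses these measurements so that the posterior distribution is as informative as possible. With a Laplace approximation of the posterior, the A-optimality, D-optimality, and expected information gain (EIG) criteria are determined by the maximum a posteriori (MAP) point and the eigenvalues of a Hessian at that point \cite{AGG,WCG}.

For models governed by partial differential equations, the obstacle is that both quantities must be recomputed for every design and every data sample. Go and Chen \cite{GC} compute them from a derivative-informed neural operator (DINO) \cite{DINO} that acts on a low-dimensional projection of the parameter. Their error analysis rests on the estimate
\begin{equation}\label{eq:GC}
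\|\es-\eh\|\le c_1\varepsilon_1+c_2\varepsilon_2+c_3\varepsilon_3
\end{equation}
for the high-fidelity and surrogate MAP points $\es$ and $\eh$ \cite[Theorem 1]{GC}. It accounts for three errors: (1) the error $\varepsilon_1$ in the forward map, (2) the error $\varepsilon_2$ in its Jacobian, and (3) the error $\varepsilon_3$ in projecting $\es$ onto the reduced space. Their bounds for the eigenvalues and the optimality criteria \cite[Theorems 2 and 3]{GC} are derived from \eqref{eq:GC}.

\textbf{Contributions.} We give a short proof of \eqref{eq:GC} with $c_3=0$, and deduce the other two theorems. The original proof expands two cross gradients separately, introduces four error terms, and is left with two projection residuals, one of which is covered by an assumption of its own. We write the MAP points as fixed points, $\es=g(\es)$ and $\eh=\hat g(\eh)$, and use the fact that $\hat g$ takes its values in the reduced space. Up to a sign and a projection, the cross gradients are then two values of the one function $g-\hat g$. A single estimate of this function replaces both expansions, and no projection residual arises. For the optimality criteria, one application of the mean value theorem replaces the separate computations in \cite{GC}.

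\textbf{Related work.} The setting, the stability assumption, and the plan of bounding a difference of cross gradients from both sides come from \cite{GC}. Our eigenvalue argument is also essentially theirs. Splitting a gradient error into a value part and a Jacobian part is standard, and appears for DINO in \cite[Proposition 3.1]{Luo}. The closest later results are those of Yao et al.\ \cite[Section 2.2]{Yao} and Gong et al.\ \cite[Theorem 2.1]{Gong}, which bound the error of a surrogate stationary point by the gradient error there. They assume that the true objective is strongly convex, and they keep the same regularization in both objectives. Neither condition is part of the setting of \cite{GC}. The fixed-point equation itself is the classical first-order condition of Tikhonov regularization \cite{EHN}. Our contribution is to use it to factor the projection out of the error, in identity \eqref{eq:key} below.

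Section \ref{sec:problem} defines the high-fidelity and surrogate quantities. Section \ref{sec:error} states the assumptions and proves the three bounds, and Section \ref{sec:conclusion} comments on their scope.

\section{Problem statement}\label{sec:problem}

We fix a design with $r_s$ sensors and a data vector $y\in\bR^{r_s}$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Bayesian inverse problem and its DINO approximation}

Write the discretized parameter as $m=m_{\rm prior}+\Gamma_{\rm prior}^{1/2}\eta$, where $\eta\in\bR^d$ has a standard Gaussian prior. Euclidean distances in $\eta$ are then $\Gamma_{\rm prior}^{-1}$-weighted distances in $m$. Let $F:\bR^d\to\bR^{r_s}$ be the forward map, $W=\Gamma_{\rm noise}^{-1}$ the inverse noise covariance, and $w$ the largest eigenvalue of $W$.

The surrogate has the form $\hat F(\eta)=N(\Phi^T\eta)$. Here $\Phi\in\bR^{d\times k}$ has orthonormal columns, and $N$ comprises the neural network, the decoder, and the selection of sensors. Both $F$ and $N$ are differentiable. Let $J$ and $\hat J$ be the Jacobians of $F$ and $\hat F$, and let $P=\Phi\Phi^T$ be the orthogonal projection onto the reduced space. The chain rule gives $\hat J(\eta)^T=\Phi\,N'(\Phi^T\eta)^T$, so that
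\begin{equation}\label{eq:range}
P\hat J^T=\hat J^T.
\end{equation}

With $\|v\|_W^2=v^TWv$, the high-fidelity and surrogate objectives are
\[
L(\eta)=\tfrac12\|y-F(\eta)\|_W^2+\tfrac12\|\eta\|^2,
\qquad
\hat L(\eta)=\tfrac12\|y-\hat F(\eta)\|_W^2+\tfrac12\|\Phi^T\eta\|^2.
\]
The MAP point $\es$ minimizes $L$. The objective $\hat L$ depends only on $\beta=\Phi^T\eta$, and the surrogate MAP point is $\eh=\Phi\beta^*$ for a minimizer $\beta^*$. We need only the consequences
\begin{equation}\label{eq:stationary}
\nabla L(\es)=0,\qquad \nabla\hat L(\eh)=0,\qquad P\eh=\eh.
\end{equation}

\subsection{Optimality criteria}

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_d\ge0$ be the eigenvalues of the prior-preconditioned Gauss--Newton Hessians
\[
H=J(\es)^TWJ(\es),\qquad \hat H=\hat J(\eh)^TW\hat J(\eh).
\]
The $\lambda_i$ are the generalized eigenvalues of the Gauss--Newton Hessian in $m$ relative to $\Gamma_{\rm prior}^{-1}$. By \eqref{eq:range}, the first $k$ of the $\hat\lambda_i$ are the eigenvalues of the reduced matrix $\Phi^T\hat H\Phi$ computed in \cite{GC}. For a rank $r\le k$, the A-, D-, and EIG-optimality criteria of \cite{GC} are the expectations over $y$ of
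\[
\cA=\sum_{i=1}^r\frac{\lambda_i}{1+\lambda_i},\qquad
\cD=\sum_{i=1}^r\log(1+\lambda_i),\qquad
\cE=\cD-\cA+\|\es\|^2.
\]
Their approximations $\hat\cA,\hat\cD,\hat\cE$ use $\hat\lambda_i$ and $\eh$ instead. As in \cite{GC}, the errors are estimated for fixed $y$.

\section{Error analysis}\label{sec:error}

We treat the MAP point, the eigenvalues, and the optimality criteria in turn. For matrices or vectors of compatible sizes, the identity $A^TWB-\hat A^TW\hat B=(A-\hat A)^TWB+\hat A^TW(B-\hat B)$ gives
\begin{equation}\label{eq:product}
\|A^TWB-\hat A^TW\hat B\|\le w\big(\|A-\hat A\|\,\|B\|+\|\hat A\|\,\|B-\hat B\|\big).
\end{equation}
We apply this once to the gradients and once to the Hessians.

\subsection{Approximation error of the MAP point}

\begin{assumption}\label{ass}
There are constants $R,c_h,K,\rho>0$ and tolerances $\varepsilon_1,\varepsilon_2\ge0$ with the following properties.
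\begin{itemize}
\item[A1] In the closed balls of radius $R$ about $\es$ and $\eh$, respectively,
\begin{align*}
\nabla L(\eta)&=\nabla L(\es)+\big(\nabla^2L(\es)+\delta(\eta)\big)(\eta-\es),\\
\nabla\hat L(\eta)&=\nabla\hat L(\eh)+\big(\nabla^2\hat L(\eh)+\hat\delta(\eta)\big)(\eta-\eh),
\end{align*}
where the matrices $\delta$ and $\hat\delta$ tend to zero at the respective centers, and
\begin{equation}\label{eq:lower}
\big\|\big(\nabla^2\hat L(\eh)+\hat\delta(\es)+\nabla^2L(\es)+\delta(\eh)\big)(\es-\eh)\big\|\ge c_h\|\es-\eh\|.
\end{equation}
\item[A2] At each of the two points $\es$ and $\eh$,
\[
\|F-\hat F\|\le\varepsilon_1,\qquad \|J-\hat J\|\le\varepsilon_2,\qquad
\|J\|,\|\hat J\|\le K,\qquad \|y-F\|,\|y-\hat F\|\le\rho.
\]
\end{itemize}
\end{assumption}

\begin{remark}
These conditions are contained in \cite[Assumption 1]{GC}. Condition A1 is the same. Their A2 includes boundedness of both maps and both Jacobians, which supplies $K$ and $\rho$ independently of the tolerances. We omit their third condition, A3, which is $\|(I-P)\es\|\le\varepsilon_3$.
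\end{remark}

\begin{theorem}\label{thm:map}
Let Assumption \ref{ass} hold and let $\|\es-\eh\|\le R$. Then
\begin{equation}\label{eq:map}
\|\es-\eh\|\le c_1\varepsilon_1+c_2\varepsilon_2=:\varepsilon_m,
\qquad c_1=\frac{2wK}{c_h},\quad c_2=\frac{2w\rho}{c_h}.
\end{equation}
\end{theorem}

In particular, \eqref{eq:GC} holds with any $c_3>0$.

\begin{proof}
Set $g=J^TW(y-F)$, $\hat g=\hat J^TW(y-\hat F)$, and $e=g-\hat g$. Then $\nabla L(\eta)=\eta-g(\eta)$ and $\nabla\hat L(\eta)=P\eta-\hat g(\eta)$, so \eqref{eq:stationary} gives $\es=g(\es)$ and $\eh=\hat g(\eh)$. Substitute each fixed point into the other gradient. Since $\hat g=P\hat g$ by \eqref{eq:range}, we obtain
\begin{equation}\label{eq:key}
\nabla\hat L(\es)=Pe(\es),\qquad \nabla L(\eh)=-e(\eh).
\end{equation}
By \eqref{eq:stationary} and the two expansions in A1, the vector on the left of \eqref{eq:lower} is $\nabla\hat L(\es)-\nabla L(\eh)$. Hence
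\[
c_h\|\es-\eh\|\le\|Pe(\es)+e(\eh)\|\le\|e(\es)\|+\|e(\eh)\|\le 2w(K\varepsilon_1+\rho\,\varepsilon_2),
\]
where the last step uses A2 and \eqref{eq:product} with $(A,B)=(J,y-F)$ and $(\hat A,\hat B)=(\hat J,y-\hat F)$.
\end{proof}

\begin{remark}
The shorter argument loses nothing in the constants. Apply \eqref{eq:product} as above at $\es$, and with hatted and unhatted quantities exchanged at $\eh$. This replaces $2K$ and $2\rho$ in \eqref{eq:map} by
\[
\|\hat J(\es)\|+\|J(\eh)\|\qquad\text{and}\qquad\|y-F(\es)\|+\|y-\hat F(\eh)\|.
\]
The resulting $c_1$ and $c_2$ are at most those in the proof of \cite[Theorem 1]{GC}.
\end{remark}

\begin{remark}
The fixed-point equation also explains why A3 is unnecessary. Together with \eqref{eq:range}, it gives $(I-P)\es=(I-P)(J-\hat J)^TW(y-F)$, with the right side evaluated at $\es$. Thus A2 already implies A3 with $\varepsilon_3=w\rho\,\varepsilon_2$.
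\end{remark}

\subsection{Approximation error of the eigenvalues}

The two Hessians are evaluated at different points, so we add the Lipschitz condition of \cite[Theorem 2]{GC}.

\begin{theorem}\label{thm:eig}
In addition to the hypotheses of Theorem \ref{thm:map}, suppose that $\|J(\es)-J(\eh)\|\le L_F\|\es-\eh\|$ for a constant $L_F\ge0$. Then
\[
|\lambda_i-\hat\lambda_i|\le 2wK(L_F\varepsilon_m+\varepsilon_2)=:\varepsilon_\lambda,\qquad i=1,\dots,d.
\]
\end{theorem}

This is the bound $\hat c_1\varepsilon_1+\hat c_2\varepsilon_2+\hat c_3\varepsilon_3$ of \cite{GC}, with $\hat c_1=2wKL_Fc_1$, $\hat c_2=2wK(L_Fc_2+1)$, and $\hat c_3=0$.

\begin{proof}
Theorem \ref{thm:map} and A2 give $\|J(\es)-\hat J(\eh)\|\le L_F\varepsilon_m+\varepsilon_2$. Hence $\|H-\hat H\|\le\varepsilon_\lambda$, by \eqref{eq:product} with $A=B=J(\es)$ and $\hat A=\hat B=\hat J(\eh)$. The quadratic forms of $H$ and $\hat H$ therefore differ by at most $\varepsilon_\lambda$ on unit vectors. So do their ordered eigenvalues, by the Courant--Fischer formula \cite[Section 4.2]{HJ} for a real symmetric matrix $M$,
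\begin{equation}\label{eq:CF}
\lambda_i(M)=\max_{\dim V=i}\ \min_{v\in V,\ \|v\|=1}v^TMv. \qedhere
\end{equation}
\end{proof}

\subsection{Approximation error of the optimality criteria}

\begin{theorem}\label{thm:opt}
Under the hypotheses of Theorem \ref{thm:eig}, and with $c_m=\|\es\|+\|\eh\|$,
\[
|\cA-\hat\cA|\le r\varepsilon_\lambda,\qquad
|\cD-\hat\cD|\le r\varepsilon_\lambda,\qquad
|\cE-\hat\cE|\le\tfrac14 r\varepsilon_\lambda+c_m\varepsilon_m.
\]
\end{theorem}

This implies \cite[Theorem 3]{GC}, which has the same $c_m$ and the factor $2$ in place of $\frac14$.

\begin{proof}
The spectral parts of $\cA$, $\cD$, and $\cE$ have the form $\sum_{i\le r}f(\lambda_i)$, where $f'(t)$ is
\[
\frac1{(1+t)^2},\qquad\frac1{1+t},\qquad\frac{t}{(1+t)^2},
\]
respectively. For $t\ge0$ these derivatives are nonnegative and at most $1$, $1$, and $\frac14$. The mean value theorem and Theorem \ref{thm:eig} give the three multiples of $\varepsilon_\lambda$. For the remaining term of $\cE$, Theorem \ref{thm:map} gives
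\[
\big|\|\es\|^2-\|\eh\|^2\big|=|(\es+\eh)^T(\es-\eh)|\le c_m\varepsilon_m.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the three error bounds of \cite{GC} from the fixed-point identity \eqref{eq:key}, the product inequality \eqref{eq:product}, the Courant--Fischer formula, and the mean value theorem. The input dimension reduction needs no separate analysis. A surrogate that ignores a direction has zero derivative along it, so the cost of ignoring that direction is already counted in the full Jacobian error $\varepsilon_2$.

As in \cite{GC}, the results are local and depend on the stability condition \eqref{eq:lower}. They also require the surrogate to be accurate at the two MAP points, whereas training controls its errors on average over the prior. Deducing the former from the latter is a separate question that we have not addressed.

\end{document}
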